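# A CONVERSE TO THE GAUSSIAN CHARACTERIZATION OF UNIFORM DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a measurable class of functions with values in $[0,1]$. It is shown that if the bounded Lipschitz distance between the empirical process and the $P$-Brownian bridge tends to zero uniformly over finitely supported $P$, then $\mathscr F$ is uniformly pregaussian. The Gaussian half of the definition of a uniform Donsker class is therefore redundant, and the condition of Giné and Zinn is necessary, as well as sufficient, for uniform convergence. It remains necessary if the empirical measure is replaced by any randomized estimator, or if uniformity is replaced by a common rate with constants depending on $P$. The uniform error is also bounded above and below by quantization errors of the bridges. These bounds agree up to constants when the quantization errors decay at a regular logarithmic speed.

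*Key words and phrases.* Empirical processes, uniform Donsker classes, uniformly pregaussian classes, quantization of Gaussian measures, rates of convergence.

## 1. Introduction and definitions

Let $(S,\mathscr S)$ be a measurable space, $\mathscr P(S)$ the set of its probability measures and $\mathscr P_f(S)$ the finitely supported ones. Giné and Zinn [10] call a class $\mathscr F$ of functions on $S$ uniform Donsker if it has two properties:

- the empirical processes $\nu_n^P$ approach the Brownian bridges $G_P$ in law, uniformly in $P$;
- the bridges are sample bounded and sample continuous, uniformly in $P$.

Their main theorem derives both properties from the second one, assumed only on $\mathscr P_f(S)$. The reverse implication holds because the second property is written into the definition, so the theorem does not say which classes have the first. Theorem 2.6 of [10] goes part of the way. It obtains a variant of the Gaussian property from uniform asymptotic equicontinuity, which is itself a tightness hypothesis.

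The later accounts [21], [22, Section 2.8] and [9, Chapter 10] also carry the two properties together. Other work has enlarged the supply of classes with the Gaussian property, through convex hulls [4] and combinatorial dimension [20]. We know of no earlier proof that uniform convergence requires it.

We prove here that it does (Theorem 2.3). This is not a formal matter, since the implication fails for subfamilies of $\mathscr P(S)$ (Example 3.2). For bounded measurable classes we show in fact that each of the following already makes $\mathscr F$ uniform Donsker:

- some randomized estimator or simulation scheme approximates the law of $G_P$ uniformly in $P$;
- the truncated means of suprema of increments converge, uniformly in $P$ and in the set of increments;
- a single sequence $r_n\to0$ is a rate of convergence at every discrete $P$, with constants that may depend on $P$.

The first statement contrasts with the situation for smooth $P$, where smoothing extends the central limit theorem beyond Donsker classes [18]. By the third, arbitrarily slow convergence, known from particular constructions such as [19], occurs for every bounded measurable class that is universal Donsker but not uniform Donsker.

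The proof is quantitative. Theorem 2.6 bounds the uniform error on both sides by one Gaussian sequence, for every $[0,1]$-valued class and with absolute constants. It gives the exact order for regular logarithmic rates, and it identifies the classes with a polynomial rate. It does not identify the polynomial exponent, and for Vapnik–Červonenkis type classes it is not meant to compete with the couplings of [3] and [5].

The closest lower bounds we know concern particular classes and a fixed $P$. Beck [2] uses irregularities of distribution, and Huang, Lin, Wang and Pang [11] use positivity, counting and small ball estimates. Example 3.4 shows that small discrepancy does not imply the Gaussian property. Our argument applies the hypothesis twice, at $P$ and at the empirical measure of a much larger sample from $P$. This kind of resampling is a familiar source of impossibility theorems in distribution-free inference (see, e.g., [1]). Here it shows that $G_P$ lies close to a translate of the span of an *independent* sample whose size does not depend on $P$.

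Except in Remark 2.4, the functions in $\mathscr F$ are measurable and take values in $[0,1]$. Measures are viewed as elements of $l^\infty(\mathscr F)$, whose norm is $\|\cdot\|$. We write
$$\nu_n^P=n^{-1/2}\sum_{i=1}^n(\delta_{X_i}-P),$$
with $X_i$ i.i.d. of law $P$, and $G_P$ for the centered Gaussian process with the same covariance. The class is *$P$-pregaussian* if $G_P$ has a Radon law on $l^\infty(\mathscr F)$. Discrete measures are identified with their vectors of weights. For $Q=\sum\alpha_i\delta_{s_i}\in\mathscr P_f(S)$ we take
$$G_Q=\sum\alpha_i^{1/2}g_i(\delta_{s_i}-Q),$$
where the $g_i$ are i.i.d. $N(0,1)$. Repetitions among the $s_i$ do not affect its law.

Let $\rho_P^2(f,f')=\operatorname{Var}_P(f-f')$ and $e_P^2(f,f')=P(f-f')^2$. For $A\subset\mathscr F\times\mathscr F$ put
$$\|x\|_A=\sup_{(f,f')\in A}|x(f)-x(f')|\le2\|x\|,$$
with $\sup\emptyset=0$. Let $\mathscr F'(\delta,\rho)$ be the set of pairs at $\rho$-distance at most $\delta$. For random elements $U,V$ of $l^\infty(\mathscr F)$,
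$$d(U,V)=\sup_{H\in BL_1}|E^*H(U)-E^*H(V)|,$$
where $BL_1$ consists of the 1-Lipschitz functions bounded by 1. The letters $C,c$ denote positive absolute constants.

"Measurable class" has the meaning given in [10]. It covers countable and image admissible Suslin classes.

**1.1. DEFINITION** ([10]). $\mathscr F\in\mathrm{UPG}_f$ if
$$\sup_{Q\in\mathscr P_f(S)}E\|G_Q\|<\infty\quad\text{and}\quad\lim_{\delta\to0}\sup_{Q\in\mathscr P_f(S)}E\|G_Q\|_{\mathscr F'(\delta,\rho_Q)}=0.\tag{1.1}$$
$\mathscr F\in\mathrm{UPG}'_f$ if (1.1) holds with $e_Q$ in place of $\rho_Q$ and $Z_Q=G_Q+g_0Q$ in place of $G_Q$, where $g_0$ is an independent $N(0,1)$ variable.

$\mathscr F$ is *uniformly pregaussian* if it is $P$-pregaussian for all $P$ and (1.1) holds over $\mathscr P(S)$. It is *uniform Donsker* if, in addition,
$$\lim_{n\to\infty}\sup_{P\in\mathscr P(S)}d(\nu_n^P,G_P)=0.\tag{1.2}$$

**1.2. THEOREM** ([10], Theorem 2.3). *Every measurable class in $\mathrm{UPG}_f$ is uniform Donsker.*

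We measure the error in the central limit theorem by
$$\Delta_n=\sup_{Q\in\mathscr P_f(S)}d(\nu_n^Q,G_Q),$$
and the error for suprema alone by
$$\Lambda_n=\sup_{Q\in\mathscr P_f(S)}\ \sup_{A\subset\mathscr F\times\mathscr F}\big|E(1\wedge\|\nu_n^Q\|_A)-E(1\wedge\|G_Q\|_A)\big|\le2\Delta_n .$$
Neither quantity presupposes any regularity of the bridges.

**1.3. DEFINITION.** A *procedure of size $n$* consists of a number $\lambda\in[0,n^{1/2}]$ and, for each $x\in S^n$, a Radon random element $T(x)$ of $l^\infty(\mathscr F)$. Its *error* at $Q\in\mathscr P_f(S)$ is
$$\eta(Q)=d(T(X)-\lambda Q,\,G_Q),$$
where $X$ has law $Q^n$ and is independent of the randomization in $T$. Let $\Delta_n^*$ be the infimum of $\sup_Q\eta(Q)$ over all procedures of size $n$.

With $\lambda=n^{1/2}$ this covers $n^{1/2}(\hat Q-Q)$ for any estimator $\hat Q$, so $\Delta_n^*\le\Delta_n$. With $\lambda=0$ it covers a draw from any estimate of the law of $G_Q$, such as a bootstrap law.

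**1.4. DEFINITION.** For a Gaussian element $G$ of $l^\infty(\mathscr F)$ and real $k\ge1$, let
$$q(G,k)=\inf\{E\operatorname{dist}(G,\mathcal C):\mathcal C\subset l^\infty(\mathscr F),\ 1\le|\mathcal C|\le e^k\},$$
$$q(k)=\sup_{Q\in\mathscr P_f(S)}q(G_Q,k)\in[0,\infty].$$

Thus $q(G,k)$ is the usual quantization error. See [8] for its relation to small ball probabilities.

## 2. Main results and their proofs

We use the following standard facts ([13], [14]). Here $g$ is a standard Gaussian vector in $\mathbb R^m$ and $\Phi$ is the normal distribution function.

- *Borell's inequality.* If a closed set has Gaussian measure at least $\Phi(a)$, its closed $s$-neighborhood has measure at least $\Phi(a+s)$.
- *Concentration.* If $\psi$ is $L$-Lipschitz, then $Ee^{s(\psi(g)-E\psi(g))}\le e^{s^2L^2/2}$.
- *Shifts.* If $B$ is symmetric, then $\Pr\{g\in a+B\}\ge e^{-|a|^2/2}\Pr\{g\in B\}$. For any centered Gaussian law, no ball has larger measure than the centered ball of the same radius (Anderson).
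- *Sudakov's minoration.* The expected maximum of $N$ centered jointly Gaussian variables at mutual $L_2$ distances at least $r$ is at least $cr(\log N)^{1/2}$.

Two lemmas precede the main theorem. The first collects known consequences of these facts; its last part is the argument of Kuelbs and Li [12].

**2.1. LEMMA.** *Let $G=\sum_{i\le m}g_iv_i$ with $v_i\in l^\infty(\mathscr F)$, and let $k\ge1$.*

(i) *With $\sigma^2=\sup_fEG(f)^2$ and $\sigma_A^2=\sup_{(f,f')\in A}E(G(f)-G(f'))^2$,*
$$E\|G\|\le q(G,k)+\sigma\sqrt{2k},\qquad E\|G\|_A\le2q(G,k)+\sigma_A\sqrt{2k}.$$

(ii) *If $W$ is another such sum, independent of $G$, then $q(G,k)\le q(G+W,k)$.*

(iii) *If $\psi\ge0$ is 1-Lipschitz on $\mathbb R^m$, then $1\wedge E\psi(g)\le3E(1\wedge\psi(g))$.*

(iv) *Suppose $\Pr\{\|G\|\le\varepsilon\}\ge e^{-k}$, and let $\mathcal K=\{\sum a_iv_i:|a|\le2\sqrt{2k}\}$. Then $\Pr\{\operatorname{dist}(G,\mathcal K)>\varepsilon\}\le e^{-k}$, and $\mathcal K$ is covered by at most $e^{5k}$ closed balls of radius $2\varepsilon$.*

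PROOF. (i) By symmetry and convexity, $E\|G-z\|_A\ge E\|G\|_A$ for every $z$. Each $\|G-z\|_A$ is a $\sigma_A$-Lipschitz function of $g$. Concentration therefore gives, for $|\mathcal C|\le e^k$,
$$E\min_{z\in\mathcal C}\|G-z\|_A\ge E\|G\|_A-\sigma_A\sqrt{2k}.$$
The left side is at most $2E\operatorname{dist}(G,\mathcal C)$. The argument for $\|\cdot\|$ is the same.

(ii) Condition on $W$ and translate $\mathcal C$.

(iii) Let $p=\Pr\{\psi>1\}\le E(1\wedge\psi)$. We may assume $0<p\le1/2$, so that $p=1-\Phi(a)$ with $a\ge0$. By Borell's inequality,
$$\Pr\{\psi>1+s\}\le1-\Phi(a+s)\le pe^{-s^2/2}.$$
Hence $E\psi\le E(1\wedge\psi)+p\sqrt{\pi/2}$.

(iv) Since $e^{-k}\ge\Phi(-\sqrt{2k})$, Borell's inequality gives
$$\Pr\{\operatorname{dist}(G,\mathcal K)\le\varepsilon\}\ge\Phi(\sqrt{2k})\ge1-e^{-k}.$$
By the shift inequality, every ball of radius $\varepsilon$ centered in $\mathcal K$ has probability at least $e^{-5k}$. A subset of $\mathcal K$ with mutual distances larger than $2\varepsilon$ thus has at most $e^{5k}$ points. Take a maximal one. □

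For $G=G_Q$ we have $\sigma,\sigma_A\le1$, so (iii) applies to $\operatorname{dist}(G_Q,\mathcal C)$ and to $\|G_Q\|_A$.

If $P,Q\in\mathscr P_f(S)$ and $P\ge\theta Q$, then $\operatorname{Var}_Ph\ge\theta\operatorname{Var}_Qh$ for every function $h$. In that case
$$G_P\overset{\mathscr L}=\theta^{1/2}G_Q+W,\tag{2.1}$$
with $W$ an independent finite Gaussian sum.

The second lemma is the main step. For $y\in S^M$ and $a\in\mathbb R^M$ let
$$R_y=\frac1M\sum_{i=1}^M\delta_{y_i},\qquad V_y(a)=M^{-1/2}\sum_{i=1}^Ma_i(\delta_{y_i}-R_y),$$
so that $V_y(g)$ has the law of $G_{R_y}$. For $I\in\{1,\dots,M\}^n$ write $y_I=(y_{I_1},\dots,y_{I_n})$. Put $\phi(x,\mathcal C)=1\wedge\operatorname{dist}(x,\mathcal C)$, which belongs to $BL_1$ as a function of $x$.

**2.2. LEMMA.** *Consider a procedure of size $n$ with error $\eta$. Let $P\in\mathscr P_f(S)$, let $M\ge n$, and let $Y$ have law $P^M$ and be independent of $g$. Let $\Theta\subset\mathbb R^M$ be nonempty, bounded and invariant under permutations of the coordinates, and set*
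$$\tau=2M^{-1/2}\sup_{a\in\Theta}\max_{|J|=n}\sum_{i\in J}|a_i|.$$
*Then, for some $y\in S^M$ and some translate $\mathcal C$ of $V_y(\Theta)$,*
$$E\phi(G_P,\mathcal C)\le E\phi(V_Y(g),V_Y(\Theta))+\eta(P)+E\eta(R_Y)+\tau+2n^2/M.$$

PROOF. Let $\mathcal D(y)=\lambda R_y+V_y(\Theta)$. This set does not change when $y$ is permuted.

Suppose $y$ and $y'$ agree outside a set $J$ of $n$ indices. Then $\|R_y-R_{y'}\|\le n/M$ and, for $a\in\Theta$,
$$\|V_y(a)-V_{y'}(a)\|\le M^{-1/2}\Big(\sum_{i\in J}|a_i|+\frac nM\sum_{i=1}^M|a_i|\Big)\le\tau.$$
Since $\lambda\le n$, the Hausdorff distance between $\mathcal D(y)$ and $\mathcal D(y')$ is at most $\tau+n^2/M$.

Let $I$ be uniform on $\{1,\dots,M\}^n$ and independent of everything else. Given $Y$, the vector $Y_I$ has law $R_Y^n$. The definition of $\eta(R_Y)$ therefore gives
$$E\phi(T(Y_I),\mathcal D(Y))\le b:=E\phi(V_Y(g),V_Y(\Theta))+E\eta(R_Y).$$
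The entries of $I$ are distinct except with probability at most $n^2/M$. By exchangeability, every value of $I$ with distinct entries gives the same conditional expectation as $(1,\dots,n)$. With $X=(Y_1,\dots,Y_n)$ it follows that
$$E\phi(T(X),\mathcal D(Y))\le b+n^2/M.$$

Obtain $Y'$ from $Y$ by replacing its first $n$ coordinates with independent copies. By the Hausdorff estimate,
$$E\phi(T(X),\mathcal D(Y'))\le b+\tau+2n^2/M.$$
Now $Y'$ is independent of $T(X)$, so the same inequality holds for some fixed value $y$ of $Y'$. Take $\mathcal C=\mathcal D(y)-\lambda P$. Since $X$ has law $P^n$, replacing $T(X)-\lambda P$ by $G_P$ costs at most $\eta(P)$. □

We come to the main theorem.

**2.3. THEOREM.** *For a measurable class $\mathscr F$ of functions with values in $[0,1]$, the following are equivalent.*

(a) $\mathscr F\in\mathrm{UPG}_f$.

(b) *$\mathscr F$ is uniform Donsker.*

(c) *$q(k)\to0$ as $k\to\infty$.*

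(d) $\inf_n\Delta_n=0$.

(e) $\inf_n\Delta_n^*=0$.

(f) $\inf_n\Lambda_n=0$.

(g) *There is a sequence $r_n\to0$ such that, for each countably supported $P$, the class is $P$-pregaussian and $d(\nu_n^P,G_P)=O(r_n)$, with a constant that may depend on $P$.*

(h) $\mathscr F\in\mathrm{UPG}'_f$.

*In particular, (1.2) alone implies that $\mathscr F$ is uniformly pregaussian.*

PROOF. Theorem 1.2 is (a) ⇒ (b), and this is our only use of measurability. The implication (a) ⇒ (h) is noted in [10]; it follows from $\rho_Q\le e_Q$ and $|Q(f-f')|\le e_Q(f,f')$. Clearly (b) implies (d) and (g), and (d) implies (e) and (f). Five claims supply the rest.

CLAIM 1. For every procedure of size $n$, every $P\in\mathscr P_f(S)$ and every integer $M\ge2$, with $Y$ of law $P^M$,
$$1\wedge q(G_P,3M\log M)\le3\eta(P)+3E\eta(R_Y)+Cn\sqrt{\frac{\log M}M}.\tag{2.2}$$

PROOF OF CLAIM 1. We may assume $M\ge n^2$, since otherwise the last term exceeds 1 for a suitable $C$. Let $L=\sqrt{2\log M}$ and $\Gamma=M^{-1}\mathbb Z\cap[-L,L]$. Then $|\Gamma|\le M^3$ and
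$$E\operatorname{dist}(g_1,\Gamma)\le M^{-1}+E(|g_1|-L)_+\le2/M.$$
Apply Lemma 2.2 with $\Theta=\Gamma^M$. We have $\tau\le2nL/\sqrt M$ and $n^2/M\le n/\sqrt M$. Since $\|\delta_{y_i}-R_y\|\le1$, we also have $E\phi(V_y(g),V_y(\Theta))\le2/\sqrt M$ for all $y$. The set $\mathcal C$ given by the lemma has at most $M^{3M}$ points, and Lemma 2.1(iii) yields (2.2).

CLAIM 2. (e) ⇒ (c) ⇒ (a).

PROOF OF CLAIM 2. By (2.2), for all $n\ge1$ and $M\ge2$,
$$1\wedge q(3M\log M)\le6\Delta_n^*+Cn\sqrt{\frac{\log M}M}.\tag{2.3}$$
Letting $M\to\infty$ gives $1\wedge\lim_kq(k)\le6\Delta_n^*$ for every $n$. Hence (e) implies (c).

By Lemma 2.1(i), for all $Q\in\mathscr P_f(S)$,
$$E\|G_Q\|\le q(k)+\sqrt{2k},\qquad E\|G_Q\|_{\mathscr F'(\delta,\rho_Q)}\le2q(k)+\delta\sqrt{2k}.\tag{2.4}$$
Letting $\delta\to0$ and then $k\to\infty$ shows that (c) implies (a).

CLAIM 3. (f) ⇒ (a).

PROOF OF CLAIM 3. We select one function for each subsample, as in sample compression arguments [15]. Fix $n$, $0<\delta\le1/n$ and $P\in\mathscr P_f(S)$. Let $A=\mathscr F'(\delta,\rho_P)$ and $M=\lceil\delta^{-2}\rceil$. For $x\in S^n$ let $\nu_x=n^{-1/2}\sum(\delta_{x_i}-P)$, and choose a pair in $A$ whose difference $h_x$ satisfies
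$$|\nu_x(h_x)|\ge\|\nu_x\|_A-\delta.$$

Let $Y$ have law $P^M$ and write $R=R_Y$. Let $B$ consist of those pairs chosen for the points $Y_I$, $I\in\{1,\dots,M\}^n$, that satisfy $\operatorname{Var}_Rh_{Y_I}\le\delta$. There are at most $M^n$ of them, so for every value of $Y$,
$$E_g\|G_R\|_B\le\sqrt{2\delta\log(2M^n)}.$$

Fix $I$ with distinct entries and let $\bar h=h_{Y_I}-Ph_{Y_I}$, so that $|\bar h|\le2$. Given $Y_I$, the values of $\bar h$ at the other $M-n$ sample points are independent and centered, with variance at most $\delta^2$. Therefore
$$E\,R\bar h^2\le\delta^2+\frac{4n}M\le5n\delta^2,\qquad E|R\bar h|\le\frac{2n}M+\frac\delta{\sqrt M}\le3n\delta^2.$$
By the first bound, the pair chosen for $Y_I$ lies in $B$ except with probability at most $5n\delta$. The empirical process of the sample $Y_I$, centered at $R$, takes the value $\nu_{Y_I}(h_{Y_I})-n^{1/2}R\bar h$ at $h_{Y_I}$.

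Average over all $I$, allowing $n^2/M$ for repeated entries. This gives
$$E(1\wedge\|\nu_n^R\|_B)\ge E(1\wedge\|\nu_n^P\|_A)-10n^2\delta,$$
where the expectation on the left includes $Y$. Now use the definition of $\Lambda_n$ at $(P,A)$ and, conditionally on $Y$, at $(R,B)$:
$$E(1\wedge\|G_P\|_A)\le2\Lambda_n+10n^2\delta+\sqrt{2\delta\log(2M^n)}.$$
The right side does not depend on $P$ and tends to $2\Lambda_n$ as $\delta\to0$. By (f) and Lemma 2.1(iii), the second condition in (1.1) holds.

To obtain the first, choose $\delta\le1$ for which the supremum in the second is at most 1. Fix $s\in S$ and put $\theta=\delta^2/4$. For $Q\in\mathscr P_f(S)$ let $P=(1-\theta)\delta_s+\theta Q$. Every pair of functions belongs to $\mathscr F'(\delta,\rho_P)$. By (2.1) and Jensen's inequality, $\theta^{1/2}E\|G_Q\|_{\mathscr F\times\mathscr F}\le1$. Hence $E\|G_Q\|\le1+\theta^{-1/2}$.

CLAIM 4. (g) ⇒ (c).

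PROOF OF CLAIM 4. We may take $r_n$ positive and nonincreasing. The countably supported probability measures form a complete metric space under the $l_1$ distance $|\cdot|_1$. A maximal coupling shows that $d(\nu_n^P,\nu_n^{P'})\le2n|P-P'|_1$. Hence the sets
$$\mathcal E_m=\{P:d(\nu_n^P,\nu_l^P)\le mr_n\text{ for all }l\ge n\ge1\}$$
are closed. By (g) they cover the space.

By Baire's theorem, some $\mathcal E_m$ contains a closed ball of radius $4\theta$, with $0<\theta<1$, whose center $P_0$ has finite support $S_0$. Letting $l\to\infty$ and using the finite dimensional central limit theorem, we get
$$d(\nu_n^R,G_R)\le mr_n$$
for all $n$ and all finitely supported $R$ in this ball.

Given $Q\in\mathscr P_f(S)$, let $P=(1-\theta)P_0+\theta Q$, which lies in the ball. If $Y$ has law $P^M$, then
$$|R_Y-P_0|_1=2\sum_{s\in S_0}(P_0\{s\}-R_Y\{s\})_+\le2\theta+2\sum_{s\in S_0}|P\{s\}-R_Y\{s\}|.$$
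The last sum has mean at most $(|S_0|/M)^{1/2}$. So $R_Y$ falls outside the ball with probability at most $\theta^{-1}(|S_0|/M)^{1/2}$.

Apply (2.2) to the empirical process, and then (2.1) and Lemma 2.1(ii). Taking the supremum over $Q$ gives
$$1\wedge\big(\theta^{1/2}q(3M\log M)\big)\le6mr_n+\frac6\theta\sqrt{\frac{|S_0|}M}+Cn\sqrt{\frac{\log M}M}.$$
Let $M\to\infty$ and then $n\to\infty$.

CLAIM 5. (h) ⇒ (c).

PROOF OF CLAIM 5. Fix $\delta>0$. By Sudakov's minoration for $Z_Q$, there is an $N$ independent of $Q$ and a map $\pi=\pi_Q:\mathscr F\to\mathscr F$ with at most $N$ values such that $e_Q(f,\pi f)\le\delta$. By Jensen's inequality,
$$E\|G_Q-G_Q\circ\pi\|\le E\|Z_Q\|_{\mathscr F'(\delta,e_Q)}.$$
The process $G_Q\circ\pi$ is determined by at most $N$ centered normal variables of variance at most 1. Rounding them to a finite grid depending only on $N$ and $\delta$ costs at most $\delta$ in mean. Thus
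$$\lim_kq(k)\le\delta+\sup_QE\|Z_Q\|_{\mathscr F'(\delta,e_Q)},$$
and we let $\delta\to0$. □

The implication (h) ⇒ (b), the easiest of those above, settles the point left open after Theorem 2.6 of [10]. The proof of Claim 4 also shows that, if $\mathscr F$ is not uniform Donsker, the discrete measures at which a given rate $r_n\to0$ is attained form a meager set.

**2.4. REMARK.** The equivalence of (a), (b) and (d) needs no boundedness assumption beyond that of [10], namely $\|\delta_s-\delta_t\|<\infty$ for all $s,t$. Condition (a) forces $\sup_{s,t}\|\delta_s-\delta_t\|<\infty$ by Claim 1 in the proof of Theorem 2.3 there.

So does (d). For $Q=(\delta_s+\delta_t)/2$, the process $\nu_n^Q$ takes $n+1$ values on a line, while $G_Q$ has the law of $g_1(\delta_s-\delta_t)/2$. Testing with the truncated distance to these values gives
$$\Delta_n\ge1-2(n+1)/\|\delta_s-\delta_t\|.$$
In either case we may subtract $\inf f$ from each $f$ and rescale the class. This preserves (a), (b) and (d).

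We turn to rates. The upper bound needs a finite dimensional estimate that is logarithmic in the dimension. It uses Lindeberg's method with the smooth maximum of [7], in the nested form used for min–max statistics in [17] and [6].

**2.5. LEMMA.** *Let $\xi_i$ be i.i.d. centered vectors in $(\mathbb R^p,\|\cdot\|_\infty)$ with $\|\xi_i\|_\infty\le1$. Let $S_n=n^{-1/2}\sum_{i\le n}\xi_i$, and let $G$ be centered Gaussian with the same covariance. For every 1-Lipschitz $h$ and every finite nonempty $\mathcal C\subset\mathbb R^p$,*
$$|Eh(S_n)-Eh(G)|\le2E\operatorname{dist}(G,\mathcal C)+C\ell^{2/3}n^{-1/6},\qquad\ell=\log(2p|\mathcal C|).$$

PROOF. Let $h^+(x)=\min_{z\in\mathcal C}(h(z)+\|x-z\|_\infty)$. Then
$$h\le h^+\le h+2\operatorname{dist}(\cdot,\mathcal C).$$
For $\beta>0$ set
$$v(x)=\frac1\beta\log\sum_{j=1}^p(e^{\beta x_j}+e^{-\beta x_j}),\qquad u(x)=-\frac1\beta\log\sum_{z\in\mathcal C}e^{-\beta(h(z)+v(x-z))},$$
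so that $|u-h^+|\le\ell/\beta$.

Consider any function $w(t)=\beta^{-1}\log\sum_ie^{\beta a_i(t)}$, and let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{\beta a_i}$. Then
$$w'=\langle a'\rangle,\qquad w''=\langle a''\rangle+\beta\operatorname{Var}(a'),$$
$$w'''=\langle a'''\rangle+3\beta\operatorname{Cov}(a',a'')+\beta^2\langle(a'-\langle a'\rangle)^3\rangle.$$
Along any direction of norm 1, the first three derivatives of $v$ are therefore bounded by $1$, $\beta$ and $2\beta^2$. The same formulas then bound the third derivative of $u$ by $7\beta^2$.

Replace the summands $n^{-1/2}\xi_i$, one at a time, by $(2n)^{-1/2}(\xi_i'+\xi_i'')$, where the primes denote independent copies. The first two moments agree, so Taylor's formula gives
$$|Eu(S_n)-Eu(S_{2n})|\le C\beta^2n^{-1/2}.$$
Since $u$ is Lipschitz, $Eu(S_m)\to Eu(G)$. Summing over $n,2n,4n,\dots$ yields $|Eu(S_n)-Eu(G)|\le C\beta^2n^{-1/2}$. Consequently
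$$Eh(S_n)\le Eh^+(S_n)\le Eh(G)+2E\operatorname{dist}(G,\mathcal C)+2\ell/\beta+C\beta^2n^{-1/2}.$$
Take $\beta=\ell^{1/3}n^{1/6}$, and repeat the argument with $-h$. □

**2.6. THEOREM.** *Let $\mathscr F$ be any class of measurable functions with values in $[0,1]$. For $n\ge2$ and $k\ge1$,*
$$1\wedge q(35n\log n)\le24\Delta_n+C/n,\tag{2.5}$$
$$1\wedge q(15n^6)\le6\Delta_n^*+C/n,\tag{2.6}$$
$$\Delta_n\le C\big(q(k)+(k\log n)^{2/3}n^{-1/6}\big).\tag{2.7}$$
*If $\mathscr F$ is image admissible Suslin, the right side of (2.7) also bounds $d(\nu_n^P,G_P)$ for every $P$ for which $\mathscr F$ is $P$-pregaussian.*

PROOF. Inequality (2.6) follows from (2.3) with $M=n^5$.

*Proof of (2.5).* Assume $\Delta_n<1/2$. Let $M=n^6$ and $k=\log(2M^n)\le7n\log n$. For each $y\in S^M$, the process $\nu_n^{R_y}$ takes its values in a set $\mathcal C_0$ of at most $M^n$ points, so $E\phi(G_{R_y},\mathcal C_0)\le\Delta_n$. By Markov's inequality, $G_{R_y}$ is within $2\Delta_n$ of $\mathcal C_0$ with probability at least $1/2$. By Anderson's inequality,
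$$\Pr\{\|G_{R_y}\|\le2\Delta_n\}\ge e^{-k}.$$

Let $\Theta$ be the Euclidean ball of radius $2\sqrt{2k}$ in $\mathbb R^M$. By Lemma 2.1(iv), for every $y$,
$$E\phi(V_y(g),V_y(\Theta))\le2\Delta_n+e^{-k},$$
and $V_y(\Theta)$ is covered by at most $e^{5k}$ balls of radius $4\Delta_n$. In Lemma 2.2 we have $\tau\le4\sqrt{2kn/M}\le C/n$.

Apply that lemma to the empirical process and pass to the centers of the covering balls. For each $P\in\mathscr P_f(S)$ we obtain a set $\mathcal C$ of at most $e^{5k}$ points with $E\phi(G_P,\mathcal C)\le8\Delta_n+C/n$. Lemma 2.1(iii) gives (2.5).

*Proof of (2.7) and of the last assertion.* Let $P$ be finitely supported or as in the last assertion. In both cases the suprema below are completion measurable. We may assume $k\le n$ and $q:=q(k)\le1$. Put
$$\delta=(q+n^{-1/2})k^{-1/2}\ge1/n,\qquad A=\mathscr F'(\delta,\rho_P).$$

We first treat $G_P$. The mean of a bounded random vector in finite dimensions lies in the convex hull of its range. Hence, on any finite subclass, $G_P$ has the law of some $G_Q$ with $Q\in\mathscr P_f(S)$. By (2.4), separability and sample continuity,
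$$E\|G_P\|_{\mathscr F'(r,\rho_P)}\le2q+r\sqrt{2k}\qquad(r>0).\tag{2.8}$$
For $r\ge\delta$ the right side is at most $4r\sqrt k$. By Sudakov's minoration, each $\rho_P$ ball of radius $r\ge\delta$ is then covered by $e^{Ck}$ balls of radius $r/2$. Iterating from $r=1$, we find a subclass $\mathscr G$ with $\log|\mathscr G|\le Ck\log n$ and a map $\pi:\mathscr F\to\mathscr G$ with $\rho_P(f,\pi f)\le\delta$.

Next we bound the increments of $\nu_n^P$. Let $(X_i')$ be an independent copy of $(X_i)$, let $(\varepsilon_i)$ be independent signs, and set
$$U=E\Big\|n^{-1/2}\sum_{i=1}^n\varepsilon_i(\delta_{X_i}-\delta_{X_i'})\Big\|_A,\qquad W=n^{-1/2}\sum_{i=1}^ng_i(\delta_{X_i}-\delta_{X_i'}).$$
Then $U<\infty$, and Jensen's inequality gives $E\|\nu_n^P\|_A\le U\le\sqrt{\pi/2}\,E\|W\|_A$.

If $R$ is the empirical measure of all $2n$ points, then for every function $h$,
$$n^{-1}\sum_i(h(X_i)-h(X_i'))^2\le4\operatorname{Var}_Rh.$$
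Given the points, $2G_R$ is therefore distributed as $W$ plus an independent Gaussian sum. Lemma 2.1(ii) gives $q(W,k)\le2q$, and Lemma 2.1(i) gives
$$E_g\|W\|_A\le4q+\hat\sigma\sqrt{2k},\qquad\hat\sigma^2=\sup_{(f,f')\in A}\frac1n\sum_{i=1}^nz_i^2,$$
where $z_i=(f-f')(X_i)-(f-f')(X_i')$. Here $|z_i|\le2$ and $Ez_i^2\le2\delta^2$.

The contraction principle [13, Theorem 4.12], applied to $z\mapsto z^2$ on $[-2,2]$, states that
$$E\sup_A\Big|\sum\varepsilon_iz_i^2\Big|\le8E\sup_A\Big|\sum\varepsilon_iz_i\Big|.$$
With symmetrization this yields $E\hat\sigma^2\le2\delta^2+16Un^{-1/2}$. Therefore
$$U\le C\big(q+\delta\sqrt k+(kU)^{1/2}n^{-1/4}\big),$$
and solving for $U$ gives
$$E\|\nu_n^P\|_A\le U\le C(q+kn^{-1/2}).\tag{2.9}$$

Finally, let $H\in BL_1$. The function $h(z)=H(z\circ\pi)$ is 1-Lipschitz on $\mathbb R^{\mathscr G}$, and
$$|H(x)-h(x|_{\mathscr G})|\le\|x\|_A.$$
Since $G_P|_{\mathscr G}$ has the law of some $G_Q|_{\mathscr G}$, it lies within mean distance $q+n^{-1/2}$ of a set of at most $e^k$ points. Apply Lemma 2.5 with $\ell\le Ck\log n$, and add the errors (2.8), at $r=\delta$, and (2.9). Since $kn^{-1/2}\le k^{2/3}n^{-1/6}$, the bound follows. □

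**2.7. COROLLARY.** *Let $\mathscr F$ be as in Theorem 2.6.*

(i) *If one of the sequences $q(n)$, $\Delta_n$, $\Delta_n^*$ is $O(n^{-a})$ for some $a>0$, then so are the other two, possibly with other exponents.*

(ii) *Suppose that $q(k)\to0$ and that $q(k^2)\ge\gamma q(k)>0$ for some $\gamma>0$ and all large $k$. Then*
$$\Delta_n^*\asymp\Delta_n\asymp q(n).$$
*If $\mathscr F$ is also image admissible Suslin, the supremum in (1.2) has the same order.*

PROOF. Use (2.6), the inequality $\Delta_n^*\le\Delta_n$, and (2.7) with $k=n^{1/8}$. This gives (i), since $q$ is nonincreasing.

In (ii), $q(n)$ is bounded below by a negative power of $\log n$, so the polynomial remainders are negligible. For large $n$ we have $q(15n^6)\ge\gamma^3q(n)$ and $q(n^{1/8})\le\gamma^{-3}q(n)$. For the last statement, $\mathscr F$ is $P$-pregaussian for all $P$ by Theorem 2.3. □

Under the hypothesis of (ii), then, no procedure approximates the bridges better than the empirical process does, apart from a constant factor.

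## 3. Some classes of functions and their rates

After Lemma 3.4 of [10], the authors ask which compact subsets of Hilbert space carry a uniform central limit theorem. All of them do, as may well be known. Theorem 2.3 adds that a bounded set which is not totally bounded fails even (1.2).

Let $S$ be a subset of the unit ball of a separable Hilbert space, with its Borel sets, and let
$$\mathscr F=\{f_u=(1+\langle u,\cdot\rangle)/2:|u|\le1\},\qquad w_m=\inf_{\dim V\le m}\ \sup_{x\in S}\operatorname{dist}(x,V).$$

**3.1. PROPOSITION.** *For integers $k,m\ge1$,*
$$w_{40k}\le7q(k),\qquad q(Cm^2)\le w_m+2/m.$$
*Hence $\Delta_n\to0$ if and only if $S$ is totally bounded. If $w_m\asymp(\log m)^{-\alpha}$ with $\alpha>0$, then $\Delta_n\asymp(\log n)^{-\alpha}$.*

PROOF. We may write $G_Q(f_u)=\langle u,\zeta\rangle/2$, where $\zeta$ is centered Gaussian with the covariance of $Q$.

For the second inequality, split $\zeta$ along a subspace $V$ of dimension at most $m$. The component orthogonal to $V$ has mean norm at most $\sup_{x\in S}\operatorname{dist}(x,V)$. The component in $V$ has second moment at most 1. It is thus within mean distance $2/m$ of a $1/m$-net of the ball of radius $m$ in $V$, and there is such a net with at most $(3m^2)^m$ points.

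For the first inequality, let $b>q(k)$ and $\delta=b/\sqrt k$. Let $\lambda_j$ be the eigenvalues of the covariance of $Q$, and use the corresponding coordinates. As in [16], consider the ellipsoid
$$\sum_ju_j^2\max(1,\lambda_j/\delta^2)\le1.$$
For $u$ in it, $(f_u,f_{-u})\in\mathscr F'(\delta,\rho_Q)$. So (2.4) gives
$$\Big(\frac2\pi\sum_j\lambda_j\wedge\delta^2\Big)^{1/2}\le E\Big(\sum_j(\lambda_j\wedge\delta^2)g_j^2\Big)^{1/2}\le(2+\sqrt2)b.$$
Thus at most $19k$ eigenvalues exceed $\delta^2$, and the others sum to at most $19b^2$. Adjoining the mean of $Q$ to the leading eigenvectors, we get an orthogonal projection $B$ of rank at most $20k$ with
$$\int\langle(I-B)x,x\rangle\,dQ\le19b^2.$$

The operators $0\le B\le I$ of trace at most $20k$ form a convex set, compact in the weak operator topology. The integral is affine in each of $B$ and $Q$, and continuous in $B$. By the minimax theorem, a single such $B$ satisfies $\langle(I-B)x,x\rangle\le19b^2$ for all $x\in S$. Its spectral subspace for $[1/2,1]$ has dimension at most $40k$ and is within $\sqrt{38}\,b$ of each point of $S$.

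The remaining statements follow from Theorem 2.3 and Corollary 2.7. □

The next example shows why Theorem 2.3 must use the resampled measures $R_Y$.

**3.2. EXAMPLE.** Let $S$ be the whole unit ball of $l_2$, with $\mathscr F$ as above. Let $\mu_N$ be the uniform law on the unit sphere of $\mathbb R^N$.

The normalized sums under $\mu_N$ and their Gaussian limit are rotation invariant. Their squared norms have mean 1 and variance at most $2/N$. Giving them a common direction shows that
$$d(\nu_n^{\mu_N},G_{\mu_N})\le\sqrt{2/N}\quad\text{for all }n.$$
Together with the central limit theorem for each fixed $N$, this gives convergence uniformly in $N$.

However, the $\rho_{\mu_N}$ diameter of $\mathscr F$ is $N^{-1/2}$, while $E\|G_{\mu_N}\|_{\mathscr F\times\mathscr F}\ge\sqrt{2/\pi}$. So the class is not uniformly pregaussian over $\{\mu_N\}$.

We can also find the exact rate for sequence classes of the kind in Proposition 3.2 of [10].

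**3.3. EXAMPLE.** Let $S=\{0,1\}^{\mathbb N}$, $\alpha>0$ and $\mathscr F=\{f_j\}_{j\ge3}$, where
$$f_j(x)=b_jx_j,\qquad b_j=(\log j)^{-1/2-\alpha}.$$
Then $\Delta_n^*\asymp\Delta_n\asymp(\log n)^{-\alpha}$. By Corollary 2.7, it suffices to show that $q(k)\asymp(\log k)^{-\alpha}$ for large integers $k$.

For the upper bound let $m=\lfloor\sqrt k\rfloor$. The Gaussian tail bound gives $E\sup_{j>m}|G_Q(f_j)|\le C(\log m)^{-\alpha}$. Rounding the remaining coordinates to $m^{-2}\mathbb Z\cap[-m,m]$ costs at most $C/m$ and uses at most $(2m^3+1)^m\le e^k$ points.

For the lower bound let $m=k^2$. Let $Q$ make $x_3,\dots,x_m$ independent fair bits and the other coordinates zero. Put $t=\frac12\sqrt{\log m}$. Any ball of radius $tb_m/2$ contains $G_Q$ with probability at most
$$\Pr\{|g_1|\le t\}^{m-2}\le\exp(-m^{3/4}).$$
A union of $e^k$ such balls has probability at most $1/2$, and so $q(k)\ge tb_m/4$.

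The last example shows that the Gaussian property cannot be deduced from a discrepancy bound of order $o(\sqrt n)$.

**3.4. EXAMPLE.** Let $N_j=2^{2^j}$, $a_j=j^{-1}N_j^{-1/2}$ and $S=\prod_{j\ge1}\{1,\dots,N_j\}$. Let $\mathscr F$ consist of the finite sums $\sum_ja_j1_{A_j}(x_j)$, with $A_j\subset\{1,\dots,N_j\}$. These take values in $[0,1]$. A signed measure $\mu$ with marginals $\mu_j$ satisfies
$$\tfrac12\sum_ja_j|\mu_j|_1\le\|\mu\|\le\sum_ja_j|\mu_j|_1.$$

If $Q$ is uniform in the first $J$ coordinates and constant in the others, then $E\|G_Q\|\ge c\sum_{j\le J}j^{-1}$. By (2.4), $q(k)=\infty$ for all $k$. By (2.3),
$$\Delta_n\ge\Delta_n^*\ge1/6\quad\text{for every }n.$$

Nevertheless the discrepancy of any $n$ points is $o(\sqrt n)$, uniformly over the points. Let $N_J\le n<N_{J+1}$ with $J\ge3$. Pair off points that agree in their first $J-2$ coordinates. At most $N_1\cdots N_{J-2}\le\sqrt n$ points are left over. Give the two points of each pair opposite random signs and each leftover point a random sign, all choices being independent. Let $\mu$ be the resulting signed sum of point masses.

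By the Cauchy–Schwarz inequality, $E|\mu_j|_1\le N_j^{1/2}n^{1/4}$ for $j\le J-2$, and $E|\mu_j|_1\le(N_jn)^{1/2}$ for all $j$. Also $|\mu_j|_1\le n$. Hence
$$E\|\mu\|\le n^{1/4}(1+\log J)+\frac{3\sqrt n}{J-1}+n\sum_{j\ge J+2}N_j^{-1/2}=o(\sqrt n),$$
since the last term is at most 2.

## REFERENCES

[1] BARBER, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* **14** 3487–3524.

[2] BECK, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70** 289–306.

[3] BERTHET, P. and MASON, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 155–172.

[4] BOUSQUET, O., KOLTCHINSKII, V. and PANCHENKO, D. (2002). Some local measures of complexity of convex hulls and generalization bounds. *Lecture Notes in Comput. Sci.* **2375** 59–73. Springer, Berlin.

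[5] CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

[6] CHEN, Z., CHEN, Y. and WEI, C. (2024). The discrepancy in min-max statistics between two random matrices with finite third moments. arXiv:2411.08303.

[7] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[8] DEREICH, S., FEHRINGER, F., MATOUSSI, A. and SCHEUTZOW, M. (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.* **16** 249–265.

[9] DUDLEY, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

[10] GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

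[11] HUANG, L., LIN, J., WANG, T. and PANG, L. (2026). The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842.

[12] KUELBS, J. and LI, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116** 133–157.

[13] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[14] LIFSHITS, M. A. (1995). *Gaussian Random Functions*. Kluwer, Dordrecht.

[15] LITTLESTONE, N. and WARMUTH, M. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

[16] MENDELSON, S. (2002). Geometric parameters of kernel machines. *Lecture Notes in Comput. Sci.* **2375** 29–43. Springer, Berlin.

[17] PECCATI, G. and TURCHI, N. (2021). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137.

[18] RADULOVIĆ, D. and WEGKAMP, M. (2009). Uniform central limit theorems for pregaussian classes of functions. In *High Dimensional Probability V. IMS Collections* **5** 84–102.

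[19] RHEE, W. and TALAGRAND, M. (1984). Bad rates of convergence for the central limit theorem in Hilbert space. *Ann. Probab.* **12** 843–850.

[20] RUDELSON, M. and VERSHYNIN, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164** 603–648.

[21] SHEEHY, A. and WELLNER, J. A. (1992). Uniform Donsker classes of functions. *Ann. Probab.* **20** 1983–2030.

[22] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
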